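# Single-Run Confidence Bounds for AND/OR Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

AND/OR importance sampling reduces variance by recombining $N$ samples into many dependent virtual samples. We ask whether this gain can be certified from the run that produced it. We show that it can, for any finite graphical model with independent samples from a proposal that factorizes along the pseudo tree. One extra pass over the AND/OR sample graph gives a standard error. We prove that it satisfies a one-sided sub-Gaussian inequality at every sample size, with no dependence on the number of variables, the treewidth or the range of the weights. This yields a lower confidence bound on the partition function that holds at all sample sizes simultaneously. If a bound on the weights is known, we also obtain an upper confidence bound at each fixed sample size. On an explicit family of models our lower bound has relative error $N^{-1/2+o(1)}$, whereas every distribution-free bound based on independent equal-sized runs has relative error at least of order $1/\log N$.

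*Key words:* importance sampling, AND/OR search spaces, partition function, confidence bounds, effective sample size, correlation inequalities

## 1. Introduction

Importance sampling estimates the weighted counts $Z$ of a graphical model by averaging $N$ independent weights. Gogate and Dechter (2012) showed that arranging the same samples on an AND/OR tree or graph gives a better estimate. Pieces of different samples then combine into virtual samples, of which there may be exponentially many.

Recombination also removes the independent weights from which error bars are normally computed. Gogate and Dechter therefore repeat each experiment five times and obtain a 99% lower bound by dividing the smallest result by 2.512. This bound tends to about $0.4Z$ however many samples are drawn. Later bounds converge to $Z$ (Liu, Fisher, and Ihler, 2015; Waudby-Smith and Ramdas, 2024), but they take the ordinary weights as input. Applying them to AND/OR means requires splitting the samples into batches, which discards every virtual sample that crosses a batch boundary.

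In this paper we ask how much of the virtual sample size can be used in a confidence statement. The usual answer for a smooth estimator is the delta method. Its justification requires every OR node to be visited many times, whereas a sample graph typically misses most nodes and visits many others once.

Our main result is that the delta method is nevertheless valid on one side, at every sample size. We define an effective sample size $M_N$, computable in time $O(nN)$ from the sample graph of a model with $n$ variables, and prove that the AND/OR mean $\widehat Z_N$ satisfies

$$\mathrm E\exp\Big(s(\widehat Z_N-Z)-\frac{s^2\widehat Z_N^2}{2M_N}\Big)\le 1\qquad\text{for all }s\ge0 .$$

We deduce that, with probability at least $1-\delta$, for all $N$ simultaneously,

$$Z\ \ge\ \widehat Z_N\left(1-\frac32\sqrt{\frac{\log(1/\delta)+2\log(2+\log_2^+M_N)}{M_N}}\right).$$

Nothing is assumed beyond the setting of AND/OR importance sampling itself. For example, if $M_N=10^4$, the 99% bound is $0.95\,\widehat Z_N$.

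Section 2 gives background. Section 3 defines the standard error and states the main inequality, which Section 4 proves. Section 5 compares the standard error with the true variance. Section 6 derives the confidence bounds and separates them from batching. Section 7 discusses related work and Section 8 concludes. Three proofs are in the appendix.

## 2. Preliminaries and Background

We write $[N]=\{1,\dots,N\}$ and $\log_2^+x=\max(0,\log_2x)$. Vectors indexed by $[N]$ are multiplied coordinatewise. For $A\subseteq[N]$ we put $z^A=\prod_{i\in A}z_i$.

### 2.1. AND/OR sample means

Consider a graphical model with $n$ variables on finite domains and a pseudo tree $T$ with root $R$. Let $\mathrm{chi}(X)$ denote the children of $X$ in $T$.

**Definition 1 (Contexts and weights).** Each variable $X$ has a set $C_X$ of ancestors, called its context, such that $C_R=\emptyset$ and $C_Y\subseteq C_X\cup\{X\}$ for $Y\in\mathrm{chi}(X)$. The weighted counts and the proposal are

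$$Z=\sum_{\mathbf x}\prod_XF_X(x_X,\mathbf x_{C_X}),\qquad Q(\mathbf x)=\prod_XQ_X(x_X\mid \mathbf x_{C_X}).$$

The bucket functions $F_X$ are nonnegative, and $Q$ is positive wherever their product is. We put $w_X=F_X/Q_X$ (zero where $Q_X=0$) and $w=\prod_Xw_X$. Thus $Z=\mathrm E_Q[w]$.

Let $\mathbf x^1,\mathbf x^2,\dots$ be independent samples from $Q$, and consider the first $N$. Two indices lie in the same *$X$-block* if their samples agree on $C_X$. The $X$-blocks are the sampled OR nodes labeled $X$. For a vector $z$, let $\langle z\rangle_X$ be the vector obtained by averaging $z$ within each $X$-block. We also write $w_X$ for the vector $(w_X(\mathbf x^i))_{i\le N}$.

**Definition 2 (AND/OR mean).** From the leaves to the root, define the vectors

$$y_X=w_X\prod_{Y\in\mathrm{chi}(X)}v_Y,\qquad v_X=\langle y_X\rangle_X .$$

The AND/OR mean $\widehat Z_N$ is the common value of the entries of $v_R$. Its variance is denoted by $V_N$.

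This covers all three means of Gogate and Dechter (2012). The contexts given by the primal graph yield the AND/OR sample graph mean. Taking $C_X$ to be all ancestors of $X$ yields the AND/OR sample tree mean. Doing so on a chain yields the conventional OR mean.

### 2.2. The AND/OR mean as a conditional expectation

The *frequencies* of a sequence of samples record how often each assignment to each set $C_X\cup\{X\}$ occurs. Let $\mathcal G_N$ be the $\sigma$-field generated by the frequencies of the first $N$ samples together with $\mathbf x^{N+1},\mathbf x^{N+2},\dots$. Then $\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$.

**Definition 3 (Rewiring).** Independently for each $X$, let $\sigma_X$ be uniform on the group $G_X$ of permutations of $[N]$ that preserve every $X$-block. Put $\tau_R=\sigma_R$, and $\tau_Y=\sigma_Y\circ\tau_X$ for $Y\in\mathrm{chi}(X)$. The $i$-th rewired sample is given by $\tilde x^i_X=x_X^{\tau_X(i)}$.

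**Lemma 1.** *The assignment $\tilde{\mathbf x}^i$ agrees with $\mathbf x^{\tau_X(i)}$ on $C_X\cup\{X\}$. Given the samples, the law of $(\tilde{\mathbf x}^1,\dots,\tilde{\mathbf x}^N)$ is the conditional law of $(\mathbf x^1,\dots,\mathbf x^N)$ given $\mathcal G_N$.*

This is a form of a classical fact about decomposable models (Lauritzen, 1996; see also Mano, 2025). Averaging $w(\tilde{\mathbf x}^1)$ over the permutations, from the leaves upward, reproduces Definition 2. Hence

$$\widehat Z_N=\mathrm E[w(\mathbf x^1)\mid\mathcal G_N],\tag{1}$$

and in particular $\widehat Z_N$ is unbiased.

## 3. The Standard Error of an AND/OR Sample Mean

Each OR node computes an average, and that average has a sample variance. We add these variances, weighting each by the squared sensitivity of the root to the node.

**Definition 4 (Standard error and effective sample size).** From the root to the leaves, define $\alpha_R=(1/N,\dots,1/N)$ and

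$$\alpha_Y=\Big\langle\alpha_X\,w_X\prod_{Y'\in\mathrm{chi}(X)\setminus\{Y\}}v_{Y'}\Big\rangle_Y\qquad(Y\in\mathrm{chi}(X)).$$

Put

$$S_N^2=\sum_X\sum_{i=1}^N\alpha_X(i)^2\big(y_X(i)-v_X(i)\big)^2,\qquad H_N^2=S_N^2+\frac{\widehat Z_N^2}{N},\qquad M_N=\frac{\widehat Z_N^2}{H_N^2}.$$

We call $S_N$ the standard error and $M_N\le N$ the effective sample size.

Induction down the tree gives $\sum_i\alpha_X(i)y_X(i)=\sum_i\alpha_X(i)v_X(i)=\widehat Z_N$. So $\widehat Z_N=0$ implies $H_N=0$, and in that case we set $M_N=1$.

Once the blocks are known, these quantities take $O(nN)$ arithmetic operations. The products over siblings are formed from prefix and suffix products.

**Example 1.** For the OR mean, the vectors $N\alpha_X(y_X-v_X)$ are the successive differences of the block averages of $w$ along the chain. They are orthogonal, so

$$S_N^2=\frac1{N^2}\sum_i\big(w(\mathbf x^i)-\widehat Z_N\big)^2,\qquad M_N=\frac{\big(\sum_iw(\mathbf x^i)\big)^2}{\sum_iw(\mathbf x^i)^2}.$$

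This is the usual effective sample size (Liu, 2001).

**Example 2.** Take $n$ fair bits with empty contexts and $w_X=2x_X$. If $X=1$ in $N_X>0$ of the samples, then $1/M_N=1/N+\sum_X(1/N_X-1/N)$. Thus $M_N\approx N/(n+1)$, although all $N$ ordinary weights are likely to be zero when $N\ll2^n$.

Confidence bounds for independent weights can be built from the product $\prod_i(1+tw(\mathbf x^i))$. Equation 1 suggests its AND/OR counterpart,

$$\Psi_N(t)=\mathrm E\Big[\prod_{i=1}^N\big(1+t\,w(\mathbf x^i)\big)\,\Big|\,\mathcal G_N\Big],\qquad \mathrm E\,\Psi_N(t)=(1+tZ)^N.\tag{2}$$

This polynomial is hard to evaluate (Example 3 below). Our main theorem bounds it using only $\widehat Z_N$ and $S_N$.

**Theorem 1 (Main inequality).** *For every $N\ge1$, every sequence of samples and every $s\ge0$,*

$$\log\Psi_N(s/N)\ \ge\ N\log\Big(1+\frac{s\widehat Z_N}{N}\Big)-\frac{s^2S_N^2}{2}\ \ge\ s\widehat Z_N-\frac{s^2H_N^2}{2}.\tag{3}$$

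*Consequently,*

$$\mathrm E\left[\Big(\frac{N+s\widehat Z_N}{N+sZ}\Big)^{N}e^{-s^2S_N^2/2}\right]\le1\qquad\text{and}\qquad \mathrm E\,e^{s(\widehat Z_N-Z)-s^2H_N^2/2}\le1.\tag{4}$$

## 4. Proof of the Main Inequality

We extend the value computation from single samples to sets of samples. We then show that rewired samples repel each other, and use this property once at AND nodes and once at OR nodes.

### 4.1. Values of sets of samples

For $A\subseteq[N]$, define from the leaves to the root

$$g_X(A)=w_X^A\prod_{Y\in\mathrm{chi}(X)}f_Y(A),\qquad f_X(A)=\frac1{|G_X|}\sum_{\sigma\in G_X}g_X(\sigma A).\tag{5}$$

On singletons, $g_X$ and $f_X$ equal $y_X$ and $v_X$. The permutations in different subtrees are independent, so $f_R(A)$ is the average of $\prod_{i\in A}w(\tilde{\mathbf x}^i)$ over all rewirings. By Lemma 1,

$$f_R(A)=\mathrm E\Big[\prod_{i\in A}w(\mathbf x^i)\,\Big|\,\mathcal G_N\Big],\qquad\Psi_N(t)=\sum_Af_R(A)\,t^{|A|}.\tag{6}$$

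**Example 3.** Take any graph on $[N]$. Below a chain of variables with unit weights, attach one leaf for each edge $\{i,j\}$. Arrange that $i$ and $j$ are the only two samples that agree on the context of this leaf. Give them weights 2 and 0 there, and give all other samples weight 1. The set function of the leaf is then the indicator of $\{i,j\}\not\subseteq A$. So $\Psi_N(1)$ counts the independent sets of the graph, which is #P-hard.

**Definition 5 (Repulsive set function).** A nonnegative set function $f$ is *repulsive* if $f(\emptyset)=1$ and

$$f(A\cup\{i\})\le f(A)\,f(\{i\})\qquad\text{whenever }i\notin A.$$

We write $\dot f$ for the vector $(f(\{i\}))_i$.

We will repeatedly use the following way of averaging over $G_X$. For a transposition $\tau\in G_X$, a *pair step* replaces a vector or set function by the mean of itself and its image under $\tau$. Cycling through all transpositions in $G_X$ converges to the uniform average over $G_X$. Indeed, one cycle averages against a probability measure whose support contains the identity and generates $G_X$. The convolution powers of such a measure tend to the uniform one.

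**Lemma 2.** *Every $f_X$ and $g_X$ is repulsive.*

*Proof.* The function $A\mapsto w_X^A$ is repulsive, and products and limits of repulsive functions are repulsive. It therefore suffices to consider a pair step $f\mapsto f'$ for a transposition $(a\ b)$.

If $i\notin\{a,b\}$, then $f'(\{i\})=f(\{i\})$. If neither $a$ nor $b$ lies in $A$, then $f'(A)=f(A)$. In both cases the required inequality is the mean of two inequalities for $f$.

Up to symmetry, the remaining case is $i=a$ and $A=D\cup\{b\}$ with $a,b\notin D$. Here $f'(A\cup\{a\})=f(D\cup\{a,b\})$. This is at most $f(D\cup\{a\})f(\{b\})$ and also at most $f(D\cup\{b\})f(\{a\})$. Taking the geometric mean of the two bounds,

$$f'(A\cup\{a\})\le\sqrt{f(D\cup\{a\})f(D\cup\{b\})}\,\sqrt{f(\{a\})f(\{b\})}\le f'(A)f'(\{a\}).\qquad\square$$

For a repulsive $f$ and a vector $z\ge0$, put

$$P_f(z)=\sum_Af(A)z^A,\qquad \Lambda(f;z)=\log P_f(z)-\sum_i\log(1+z_i\dot f_i).$$

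Note that $\Lambda(f;z)=0$ when $f(A)=\dot f^A$ for all $A$.

### 4.2. AND nodes

We use the inequality of Harris (1960): for a random set with independent memberships, the expectation of a product of nonnegative decreasing set functions is at least the product of their expectations.

**Lemma 3.** *If $f_1,\dots,f_k$ are repulsive and $z\ge0$, then*

$$\Lambda\Big(\prod_jf_j;\,z\Big)\ge\sum_j\Lambda\Big(f_j;\ z\prod_{l\ne j}\dot f_l\Big).$$

*Proof.* Put $u=z\prod_j\dot f_j$. A repulsive $f$ with $\dot f_i=0$ vanishes on every set containing $i$. So indices with $u_i=0$ contribute to none of the terms above, and we delete them.

The functions $\bar f_j(A)=f_j(A)/\dot f_j^A$ are decreasing by Definition 5. Let $\mathbf A$ contain each $i$ independently with probability $u_i/(1+u_i)$. The left side of the lemma equals $\log\mathrm E\prod_j\bar f_j(\mathbf A)$, and the right side equals $\sum_j\log\mathrm E\bar f_j(\mathbf A)$. Harris's inequality completes the proof. $\square$

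### 4.3. OR nodes

**Lemma 4.** *For $z\ge0$ and $\bar z=\langle z\rangle_X$,*

$$\Lambda(f_X;z)\ge\Lambda(g_X;\bar z)-\frac12\sum_i\bar z_i^{\,2}\big(y_X(i)-v_X(i)\big)^2.$$

*Proof.* We first show that a pair step on $z$ cannot increase $\Lambda(f_X;z)$. Let $i\ne j$ lie in one $X$-block. Put $v=v_X(i)=v_X(j)$, $q=z_i+z_j$ and $p=z_iz_j$. Since $f_X$ is symmetric in $i$ and $j$,

$$P_{f_X}(z)=a+bq+cp,$$

where $a,b,c\ge0$ depend only on the other coordinates. Lemma 2, applied term by term, gives $b\le va$ and $c\le vb$.

Up to a factor depending only on the other coordinates,

$$e^{\Lambda(f_X;z)}=\frac{a+bq+cp}{1+vq+v^2p}.$$

The derivative of this ratio in $p$ has the sign of $(c-v^2a)+vq(c-vb)$, which is at most zero. A pair step fixes $q$ and does not decrease $p$, so it does not increase $\Lambda$. Passing to the limit gives $\Lambda(f_X;z)\ge\Lambda(f_X;\bar z)$.

Next, $\bar z^A$ is invariant under $G_X$, so $P_{f_X}(\bar z)=P_{g_X}(\bar z)$. Therefore

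$$\Lambda(f_X;\bar z)=\Lambda(g_X;\bar z)+\sum_i\Big[\log\big(1+\bar z_iy_X(i)\big)-\log\big(1+\bar z_iv_X(i)\big)\Big].$$

Expand each summand about $v_X(i)$. The linear terms cancel within each block. The second derivative of $y\mapsto\log(1+\bar z_iy)$ is at least $-\bar z_i^{\,2}$ on $y\ge0$, which gives the lemma. $\square$

*Proof of Theorem 1.* We claim that if $z\ge0$ and $\langle z\rangle_X=s\alpha_X$, then

$$\Lambda(f_X;z)\ge-\frac{s^2}2\sum_{U}\sum_i\alpha_U(i)^2\big(y_U(i)-v_U(i)\big)^2,$$

where $U$ ranges over $X$ and its descendants. We use induction from the leaves.

Lemma 4 produces the term $U=X$ and leaves $\Lambda(g_X;s\alpha_X)$. Apply Lemma 3 to the product in Equation 5. The factor $w_X^A$ contributes zero, so

$$\Lambda(g_X;s\alpha_X)\ge\sum_{Y\in\mathrm{chi}(X)}\Lambda\Big(f_Y;\ s\alpha_Xw_X\prod_{Y'\ne Y}v_{Y'}\Big).$$

By Definition 4, the vector in the $Y$-th term has block average $s\alpha_Y$. The induction hypothesis now proves the claim.

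Taking $X=R$ and $z=s\alpha_R$ gives the first inequality in (3). The second follows from $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Exponentiating and using Equation 2 and $(1+sZ/N)^N\le e^{sZ}$ gives (4). $\square$

### 4.4. Remark on the constant

The factor $1/2$ in the first inequality of (4) cannot be reduced. Consider the OR mean with $N\ge2$ and $V_N>0$. With $c$ in place of $1/2$, the expectation is

$$1+s^2\Big(\frac12-c\Big)\frac{N-1}{N}V_N+O(s^3),$$

which exceeds 1 for small $s$ if $c<1/2$.

## 5. Variance Estimation from a Single Run

Theorem 1 would be of little use if $S_N$ were much larger than the true error. We now show that, on average, the excess costs at most a factor of two in sample size.

**Theorem 2.** *Let $N\ge2$.*

*(a) The statistic $\widehat V_N=\widehat Z_N^2-f_R(\{1,2\})$ is an unbiased estimate of $V_N$. It can be computed from the blocks in $O(nN^2)$ operations, and it always satisfies $0\le\widehat V_N\le\frac N{N-1}S_N^2$.*

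*(b) For $1\le K<N$,*

$$V_N\ \le\ \frac{N}{N-1}\,\mathrm E[S_N^2]\ \le\ \frac{K}{N-K}\,(V_K-V_N).$$

*In particular, for even $N$ the middle term lies between $V_N$ and $V_{N/2}-V_N$.*

*Proof.* (a) Equation 6 gives $\mathrm Ef_R(\{1,2\})=Z^2$, so $\widehat V_N$ is unbiased. It is nonnegative by Lemma 2. The two sides of the first inequality in (3) agree to first order at $s=0$, and comparing their coefficients of $s^2$ gives the upper bound. Finally, $f_X(\{i,j\})$ is the average of $g_X$ over pairs of distinct indices from the blocks of $i$ and $j$. All these averages take $O(N^2)$ operations per variable.

(b) The first inequality follows from (a). For the second, put $\psi_X=N\alpha_X(y_X-v_X)$. Given the frequencies, $\psi_X(i)$ depends only on the restriction of $\mathbf x^i$ to $C_X\cup\{X\}$. Thus $\varphi=\sum_X\psi_X$ defines a function on the real and rewired samples, and $\sum_{i\le N}\varphi(\mathbf x^i)=0$.

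Write $\mathrm E'$ for expectation given $\mathcal G_N$, which we compute by rewiring. Each index $I_X=\tau_X(1)$ is uniform on $[N]$. Reveal the permutations with parents before children. Given the past, $I_X$ is uniform on one $X$-block, and $\psi_X$ has mean zero on every block. So the $\psi_X(I_X)$ are martingale differences, and

$$\mathrm E'\varphi(\mathbf x^1)=0,\qquad \mathrm E'\varphi(\mathbf x^1)^2=NS_N^2.$$

Let $O_X$ be the product of the factors of $w(\tilde{\mathbf x}^1)$ outside the subtree of $X$. The averages of $O_X\mathbf 1\{I_X=i\}$ over rewirings satisfy the recursion of Definition 4, so they equal $\alpha_X(i)$. Hence $w(\tilde{\mathbf x}^1)\mathbf 1\{I_X=i\}$ has average $\alpha_X(i)y_X(i)$, and

$$\mathrm E'[w(\mathbf x^1)\varphi(\mathbf x^1)]=\sum_X\sum_i\alpha_X(i)y_X(i)\psi_X(i)=NS_N^2.$$

Now let $\Phi=\sum_{i\le K}\varphi(\mathbf x^i)$ and $\theta=(N-K)/(N-1)$. The samples are exchangeable given $\mathcal G_N$, and their $\varphi$-values sum to zero. So for $h=w$ and for $h=\varphi$,

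$$\mathrm E'[h(\mathbf x^1)\varphi(\mathbf x^2)]=-\frac{\mathrm E'[h(\mathbf x^1)\varphi(\mathbf x^1)]}{N-1}.$$

It follows that $\mathrm E'[w(\mathbf x^1)\Phi]=\theta NS_N^2$ and $\mathrm E'\Phi^2=K\theta NS_N^2$.

Since $\Phi$ is $\mathcal G_K$-measurable, Equation 1 lets us replace $w(\mathbf x^1)$ by $\widehat Z_K$ in the first identity. The Cauchy–Schwarz inequality then gives

$$\mathrm{Var}(\widehat Z_K\mid\mathcal G_N)\ge\theta NS_N^2/K.$$

The left side has expectation $V_K-V_N$, because $\mathrm E'\widehat Z_K=\widehat Z_N$. $\square$

For a fixed model, $NS_N^2$ is bounded, and by the law of large numbers it converges almost surely to a constant $\sigma^2$. Part (b) gives $\limsup NV_N\le\sigma^2\le KV_K$ for every $K$. Hence $\sigma^2=\lim NV_N$, the asymptotic variance of the AND/OR mean.

## 6. Confidence Bounds

### 6.1. Lower bounds

Fix $N$ and $s>0$ in advance. Markov's inequality applied to the first inequality of (4), together with $e^{-x}\ge1-x$, shows that with probability at least $1-\delta$,

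$$Z\ge\widehat Z_N-\Big(1+\frac{s\widehat Z_N}N\Big)\Big(\frac{\log(1/\delta)}s+\frac{sS_N^2}2\Big).$$

If $\sigma>0$ and $s=\sqrt{2N\log(1/\delta)}/\sigma$, the margin is $(1+o(1))\,\sigma\sqrt{2\log(1/\delta)/N}$. This is the leading term of Bernstein's inequality, with the AND/OR variance in place of the variance of the weights.

The next bound needs no tuning, and it allows sampling to stop at any time.

**Theorem 3 (Anytime lower bound).** *For $0<\delta<1$, put $\ell(M)=\log(1/\delta)+2\log(2+\log_2^+M)$ and*

$$L_N=\widehat Z_N\Big(1-\tfrac32\sqrt{\ell(M_N)/M_N}\Big).$$

*With probability at least $1-\delta$, we have $L_N\le Z$ for all $N\ge1$. Moreover, for even $N$,*

$$\mathrm E(\widehat Z_N-L_N)^2\le\tfrac94\,\ell(N)\big(V_{N/2}+Z^2/N\big).\tag{7}$$

*Proof.* If $Z=0$, then $L_N=0$ almost surely, so assume $Z>0$. For $s>0$ let

$$W_s=\sum_{k\ge0}\frac{s^k}{k!}\prod_{i\le k}w(\mathbf x^i).$$

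Then $\mathrm E[W_s\mid\mathcal G_N]$ is a nonnegative reverse martingale with mean $e^{sZ}$. By Equation 6 and $\binom Nk N^{-k}\le1/k!$, it is at least $\Psi_N(s/N)$.

Put $\ell_j=\log\big((j+1)(j+2)/\delta\big)$. Apply Doob's maximal inequality at $s=2^j/Z$ and take a union bound over $j\ge0$. With probability at least $1-\delta$,

$$\log\Psi_N\Big(\frac{2^j}{NZ}\Big)<2^j+\ell_j\qquad\text{for all }j\ge0,\ N\ge1.\tag{8}$$

Suppose that (8) holds, and fix $N$. Write $M=M_N$, $\ell=\ell(M)$ and $\rho=\widehat Z_N/Z$. We may assume $\rho>1$ and $M>9\ell/4$, since otherwise $L_N\le Z$ trivially. In particular $M>2$. By Theorem 1,

$$\log\Psi_N\Big(\frac u{N\widehat Z_N}\Big)\ge u-\frac{u^2}{2M}\qquad(u\ge0).\tag{9}$$

We first show that $\rho<\sqrt{M\ell}$. Otherwise take $u=\sqrt{M\ell}$ in (9) and $j=0$ in (8). Since $\Psi_N$ is increasing on $[0,\infty)$, we get $\sqrt{M\ell}-\ell/2<1+\ell_0$. As $M>2$, we have $1+\ell_0\le\ell$. This contradicts $M>9\ell/4$.

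There is therefore a $j\ge0$ such that $u=2^j\rho$ lies in $[\sqrt{M\ell},\,2\sqrt{M\ell})$. Since $2^j\le u<4M/3$, we have $j<\log_2M+\frac12$, and so $\ell_j\le\ell$. Combining (8) and (9) and dividing by $u$,

$$1-\frac1\rho<\frac\ell u+\frac u{2M}\le\frac32\sqrt{\frac\ell M}.$$

This says that $L_N<Z$.

For (7), note that $(\widehat Z_N-L_N)^2\le\frac94\ell(N)H_N^2$. By Theorem 2(b),

$$\mathrm EH_N^2\le\frac{N-1}N(V_{N/2}-V_N)+\frac{Z^2+V_N}N\le V_{N/2}+\frac{Z^2}N.\qquad\square$$

The iterated logarithm cannot be dropped from a bound that holds for all $N$. This follows from the law of the iterated logarithm applied to the OR mean.

### 6.2. Upper bounds

An unsampled assignment can carry any weight, so an upper bound needs more information. Weighted mini-bucket proposals supply it in the form of a known bound on $w$ (Liu et al., 2015).

**Theorem 4 (Upper bound for bounded weights).** *Suppose that $w(\mathbf x)\le B$ whenever $Q(\mathbf x)>0$, where $B>0$. Fix $N\ge1$ and $0<\delta\le1/e$, and put $\lambda=\log\big((1+\log_2N)/\delta\big)$. With probability at least $1-\delta$,*

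$$Z\le\widehat Z_N+\frac32H_N\sqrt\lambda+5\,\widehat Z_N^{1/3}\Big(\frac{B\lambda}N\Big)^{2/3}+\frac{2B\lambda}N.$$

The leading term again involves only $H_N$, and $B$ enters at order $N^{-2/3}$. The proof shows that $\Psi_N$ has no complex zeros in the disk $|t|<1/B$, which lets us carry Theorem 1 over to negative arguments.

### 6.3. Comparison with independent runs

**Definition 6 (Batch bound).** Fix $r\le N$ in advance and compute the AND/OR means of $r$ disjoint batches of $\lfloor N/r\rfloor$ samples. A *batch bound* at level $\delta$ is a function $L$ of these $r$ numbers that is distribution-free in the following sense. For $r$ independent draws from any law on $[0,B]$ with mean $\mu$, it satisfies $\Pr(L>\mu)\le\delta$.

The Markov inequality scheme used by Gogate and Dechter (2012) is a batch bound with $r=5$. Empirical Bernstein and betting bounds on the ordinary weights are batch bounds with $r=N$. The definition also covers every intermediate choice.

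**Theorem 5 (Separation).** *Fix $0<\delta<1/2$. There is a sequence of models with $Z=1$, with sample sizes $N\to\infty$, such that*

$$\mathrm E|Z-L_N|\le N^{-1/2+o(1)},$$

*while every batch bound $L$ at level $\delta$, for every choice of $r$, satisfies*

$$\Pr\Big(L>1-\frac1{2000\log N}\Big)\le2\delta+o(1).$$

In these models, a few batches are too few to certify a small error, and many batches are each too small for recombination to work.

## 7. Discussion and Related Work

### 7.1. Confidence bounds for importance sampling

Lower bounds from Markov's inequality are due to Gomes, Hoffmann, Sabharwal, and Selman (2007) and Gogate, Bidyuk, and Dechter (2007). They remain useful when $M_N\le\frac94\ell(M_N)$, where Theorem 3 says nothing. Liu et al. (2015) and Lou, Dechter, and Ihler (2017) give two-sided bounds from bounded weights, for estimates that do not recombine samples.

The product in Equation 2 is the betting statistic studied by Waudby-Smith and Ramdas (2024). Conditioning such a statistic on a sufficient statistic is a general device (de Roos, Chugg, Grünwald, and Ramdas, 2025). Here the conditioned statistic is #P-hard to evaluate, and our contribution is the linear-time lower bound on it.

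The second inequality in (4) is a one-sided form of the self-normalization condition of de la Peña, Klass, and Lai (2004). In passing to Theorem 3 we borrow the use of reverse martingales from Manole and Ramdas (2023), and the geometric grid from Howard, Ramdas, McAuliffe, and Sekhon (2021).

### 7.2. Variance estimates for dependent samples

Theorem 2(b) is analogous to the result of Efron and Stein (1981) that the jackknife overestimates variance. Exponential versions exist for general functions of independent samples (Kuzborskij and Szepesvári, 2019). Their variance term involves expectations over fresh samples, whereas $S_N$ is computed from the data alone. Lee and Whiteley (2018) estimate the variance of a particle filter from one run by estimating $Z^2$ without bias, and Theorem 2(a) follows that idea.

Definition 2 also includes estimators studied elsewhere. On finite domains, it gives the product-form estimator of a product of nonnegative factors (Kuntz, Crucinio, and Johansen, 2022). It also gives the unnormalized marginalized importance sampling estimator for a nonnegative terminal reward (Xie, Ma, and Wang, 2019). Our results apply to both.

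### 7.3. Correlation inequalities

Lemma 2 is close in spirit to the inequality of Andjel (1988) for the symmetric exclusion process. Lemma 3 follows the familiar use of Harris's inequality to bound the probability that a random set avoids a family of conflicts. The proof of Theorem 4 uses tools from the theory of Lee–Yang zeros.

## 8. Conclusion

An AND/OR sample graph contains enough information to certify a lower bound at close to its own level of accuracy. One downward pass gives an effective sample size, and the resulting bound is valid for every finite model and at all sample sizes. Its margin is controlled by the true variance at half the sample size, plus $Z^2/N$. With bounded weights, the same standard error gives an upper bound.

*Future work:* Our results are theoretical, and the size of $M_N$ on standard benchmarks remains to be measured. We do not know whether the iterated logarithm can be removed at a fixed $N$ without tuning, or whether the $N^{-2/3}$ term in Theorem 4 is necessary. Adaptive proposals and approximate weights are not covered.

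## References

E. D. Andjel, A correlation inequality for the symmetric exclusion process, Annals of Probability 16, 1988.

V. H. de la Peña, M. J. Klass, T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, Annals of Probability 32, 2004.

D. de Roos, B. Chugg, P. Grünwald, A. Ramdas, Rao-Blackwellized e-variables, preprint, 2025.

B. Efron, C. Stein, The jackknife estimate of variance, Annals of Statistics 9, 1981.

V. Gogate, B. Bidyuk, R. Dechter, Studies in lower bounding probability of evidence using the Markov inequality, UAI, 2007.

V. Gogate, R. Dechter, Importance sampling-based estimation over AND/OR search spaces for graphical models, Artificial Intelligence 184–185, 2012.

C. P. Gomes, J. Hoffmann, A. Sabharwal, B. Selman, From sampling to model counting, IJCAI, 2007.

T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56, 1960.

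A. Hinkkanen, Schur products of certain polynomials, Contemporary Mathematics 211, 1997.

S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Annals of Statistics 49, 2021.

J. Kuntz, F. R. Crucinio, A. M. Johansen, Product-form estimators: exploiting independence to scale up Monte Carlo, Statistics and Computing 32, 2022.

I. Kuzborskij, C. Szepesvári, Efron–Stein PAC-Bayesian inequalities, preprint, 2019.

S. L. Lauritzen, Graphical Models, Oxford University Press, 1996.

A. Lee, N. Whiteley, Variance estimation in the particle filter, Biometrika 105, 2018.

J. S. Liu, Monte Carlo Strategies in Scientific Computing, Springer, 2001.

Q. Liu, J. W. Fisher III, A. Ihler, Probabilistic variational bounds for graphical models, NIPS, 2015.

Q. Lou, R. Dechter, A. Ihler, Dynamic importance sampling for anytime bounds of the partition function, NIPS, 2017.

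S. Mano, Direct sampling from conditional distributions by sequential maximum likelihood estimations, arXiv:2502.00812, 2025.

T. Manole, A. Ramdas, Martingale methods for sequential estimation of convex functionals and divergences, IEEE Transactions on Information Theory 69, 2023.

Q. I. Rahman, G. Schmeisser, Analytic Theory of Polynomials, Oxford University Press, 2002.

I. Waudby-Smith, A. Ramdas, Estimating means of bounded random variables by betting, Journal of the Royal Statistical Society B 86, 2024.

T. Xie, Y. Ma, Y.-X. Wang, Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling, NeurIPS, 2019.

## A. Proofs

*Proof of Lemma 1.* The first claim holds at the root. Suppose it holds at $X$, and let $Y$ be a child of $X$. Then $\tilde{\mathbf x}^i$ agrees with $\mathbf x^{\tau_X(i)}$ on $C_Y\subseteq C_X\cup\{X\}$. Since $\sigma_Y$ preserves the values on $C_Y$, the claim holds at $Y$. In particular, rewiring preserves the frequencies.

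The probability of a sequence under $Q$ depends only on its frequencies. So the conditional law given $\mathcal G_N$ is uniform on the sequences with those frequencies.

Every such sequence is built in exactly one way by the following procedure. Visit the variables with parents before children. For each assignment to $C_X$, distribute the prescribed multiset of values of $X$ among the indices that carry that assignment. The number of choices at each step is a multinomial coefficient that does not depend on earlier choices. Rewiring makes each choice uniformly, so its output is uniform. $\square$

*Proof of Theorem 4.* We use three classical results.

1. *Schur products* (Hinkkanen, 1997). If $\sum_Aa_Az^A$ and $\sum_Ab_Az^A$ have no zeros in the open unit polydisk, then neither does $\sum_Aa_Ab_Az^A$.
2. *Grace–Walsh–Szegő* (Rahman and Schmeisser, 2002). Let $p$ be a symmetric polynomial of degree at most one in each variable. If $z_1,\dots,z_k$ lie in an open disk, then $p(z_1,\dots,z_k)=p(\zeta,\dots,\zeta)$ for some $\zeta$ in that disk.
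3. *Carathéodory's inequality.* If $\sum_{j\ge1}c_jt^j$ is analytic with real part at most $a$ on $|t|<1/B$, then $|c_j|\le2aB^j$.

**Step 1: a zero-free disk.** For $\varepsilon>0$, define positive vectors from the leaves to the root. Let $d_X=(w_X+\varepsilon)\prod_{Y\in\mathrm{chi}(X)}b_Y$, and let $b_X$ be the blockwise maximum of $d_X$. We claim that $P_{f_X}(z)\ne0$ whenever $|z_i|b_X(i)<1$ for all $i$.

Assume this for the children of $X$. Result 1, after rescaling the variables, shows that $P_{g_X}(z)\ne0$ whenever $|z_i|d_X(i)<1$ for all $i$. Now let $z$ be as in the claim. Result 2, applied block by block, gives $P_{f_X}(z)=P_{f_X}(\zeta)$ for some $\zeta$ in the same polydisk that is constant on blocks. For such $\zeta$ we have $P_{f_X}(\zeta)=P_{g_X}(\zeta)\ne0$. This proves the claim.

As $\varepsilon\to0$, the entries of $b_R$ tend to the largest weight of a rewired sample. Rewired samples have positive probability under $Q$, so this limit is at most $B$. Hence $\Psi_N$ has no zeros in $|t|<1/B$.

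**Step 2: negative arguments.** Write $\log\Psi_N(t)=\sum_{j\ge1}c_jt^j$ on this disk. Then $c_1=N\widehat Z_N$, and (3) gives $c_2\ge-N^2H_N^2/2$. By Lemma 2,

$$|\Psi_N(t)|\le(1+|t|\widehat Z_N)^N\le e^{N\widehat Z_N/B}.$$

So result 3 gives $|c_j|\le2N\widehat Z_NB^{j-1}$. Summing over $j\ge3$, for $0<s\le N/(2B)$ we obtain

$$\log\Psi_N(-s/N)\ge-s\widehat Z_N-\frac{s^2H_N^2}2-\frac{4\widehat Z_NB^2s^3}{N^2}.$$

The variable $\Psi_N(-s/N)$ is positive and has mean $(1-sZ/N)^N\le e^{-sZ}$. Apply Markov's inequality at the grid points $s=N/(2^{j+1}B)$, for $0\le j\le\lfloor\log_2N\rfloor$. With probability at least $1-\delta$, every grid point satisfies

$$Z-\widehat Z_N\le\frac\lambda s+\frac{sH_N^2}2+\frac{4\widehat Z_NB^2s^2}{N^2}.\tag{10}$$

**Step 3: the choice of $s$.** Let $s^*$ be the smallest of

$$s_a=\frac{2\sqrt\lambda}{H_N},\qquad s_b=\Big(\frac{\lambda N^2}{4\widehat Z_NB^2}\Big)^{1/3},\qquad s_c=\frac N{2B},$$

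where division by zero gives $\infty$. The margin claimed in the theorem is at least $\lambda/s^*$. If $s^*<1/B$, this exceeds $B\ge Z$, and we are done.

Otherwise there is a grid point $s\in(s^*/2,s^*]$, because the smallest grid point is below $1/B$. The last term of (10) is at most $\lambda/s_b$. The first two terms sum to at most

- $\frac32H_N\sqrt\lambda$, if $s^*=s_a$;
- $2\lambda/s_b+H_N\sqrt\lambda$, if $s^*=s_b$;
- $2B\lambda/N+H_N\sqrt\lambda$, if $s^*=s_c$, in which case $s=s_c$.

Since $3\lambda/s_b\le5\widehat Z_N^{1/3}(B\lambda/N)^{2/3}$, the theorem follows. $\square$

*Proof of Theorem 5.* Let the root have $k=\lceil e^{\sqrt m/1000}\rceil$ values and $m$ binary children, each with the root as its context. Let $Q$ be uniform and $w_R=1$. Each child has weight 2 if its value equals the parity of the root's value, and weight 0 otherwise. Then $Z=1$ and $B=2^m$. Take $N=8mk$ and let $m\to\infty$, so that $k=N^{1-o(1)}$.

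Suppose that a root value is sampled $J\ge1$ times. The value of its AND node is then a product of $m$ independent copies of $\xi=2\,\mathrm{Bin}(J,\frac12)/J$, which has mean 1 and variance $1/J$. Given the root counts, the values of different AND nodes are independent.

**The single-run bound.** With $N/2$ samples, each root count $J$ has mean $4m$, and

$$V_{N/2}=\frac{\mathrm E\big[J^2\big((1+1/J)^m-1\big)\mathbf 1\{J\ge1\}\big]}{k\,(4m)^2}.$$

When $J\ge m$, the integrand is at most $(e-1)J^2$, and $\mathrm EJ^2\le\frac54(4m)^2$. When $J<m$, it is at most $m^22^m$, and this event has probability at most $e^{-9m/8}$ by Chernoff's bound. So $V_N\le V_{N/2}\le3/k$. Equation 7 now gives $\mathrm E|Z-L_N|=O\big(\sqrt{\ell(N)/k}\big)=N^{-1/2+o(1)}$.

**Few batches, $r\le\sqrt m$.** Put $\eta=1/(2\sqrt m)$. Replace each batch mean by zero, independently, with probability $\eta$. The resulting law has mean $1-\eta$, and with probability at least $1/2$ nothing is replaced. The validity of $L$ for this law implies that $\Pr(L>1-\eta)\le2\delta$ for the original batch means.

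**Many batches, $r>\sqrt m$.** Within one batch, each root count has mean at most $8\sqrt m$. Chernoff's bound gives $\Pr(J\ge48\sqrt m)\le2^{-48\sqrt m}$.

For $|x|\le1$ we have $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$. Since $\xi$ is symmetric about 1, it follows that $\mathrm E[\sqrt\xi\mid J]\le1-1/(8J)$. The square root of a batch mean is at most the sum of the square roots of the AND node values. Its expectation is therefore at most

$$k\big(e^{-\sqrt m/384}+2^{-48\sqrt m}\big)\le2ke^{-\sqrt m/384}.$$

By Markov's inequality and $r\le8mk$, the probability that some batch mean exceeds $1/2$ is $O(mk^2e^{-\sqrt m/384})=o(1)$. Conditioned on none doing so, the batch means are independent draws from a law with mean at most $1/2$. Hence $\Pr(L>1/2)\le\delta+o(1)$.

In both cases $\Pr(L>1-\eta)\le2\delta+o(1)$. Since $\sqrt m\le1000\log N$, we have $\eta\ge1/(2000\log N)$, and the theorem follows. $\square$
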